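\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\wto}{\rightharpoonup}

\title{A Short Proof of the Uniform Convergence of the Deep Ritz Method for Nonlinear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dondl, M\"uller and Zeinhofer showed that the Deep Ritz Method for an abstract energy converges uniformly over bounded sets of right-hand sides. We give a short proof in which the approximate and the exact minimizers are controlled by one and the same energy inequality. It uses only the weak sequential compactness of bounded sets in reflexive spaces. Four of the original hypotheses turn out to be unnecessary, among them the demi-continuity of the solution map.
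\end{abstract}

\section{Introduction}

In the Deep Ritz Method of \citet{EYu}, a partial differential equation is solved approximately by minimizing its energy over a class $A_n$ of neural network functions. Zero boundary values are commonly enforced by a penalty. For a domain $\Omega\subset\mathbb R^d$, a Lagrangian $L$ and a right-hand side $f$, one thus looks for almost minimizers of
\begin{equation}\label{eq:intro}
    u\mapsto \int_\Omega \big(L(\nabla u,u,x)-fu\big)\,\mathrm dx+\lambda_n\int_{\partial\Omega}\abs{u}^p\,\mathrm ds,\qquad u\in A_n,
\end{equation}
where the classes $A_n$ become richer and $\lambda_n\to\infty$.

For fixed $f$, convergence to the exact solution was established through $\Gamma$-convergence by \citet{MZ19}, and \citet{Makridakis} gives a recent account of such techniques in machine learning. Error estimates are available for linear equations \citep{MZ22} and for the $p$-Dirichlet energy \citep{KZ}. They rest on quantitative convexity of the energy. Without assuming convexity, \citet[Theorem~12]{DMZ} showed that the convergence is \emph{uniform} in $f$. Here the error is measured in a norm into which the energy space embeds compactly, and $f$ ranges over a ball of the corresponding dual space.

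Their proof, the only one of this theorem that we are aware of, takes a weakly convergent sequence $f_n$ of worst right-hand sides and then has two branches. For the exact solutions, the solution operator is shown to be completely continuous. This combines Schauder's theorem on adjoints, applied in a completion of the energy space, with an assumed demi-continuity. For the approximate solutions, a $\Gamma$-convergence result with varying right-hand sides is proved and the general theorem on convergence of quasi-minimizers is invoked.

In this note we replace both branches by one inequality. If $f$ is the limit of the $f_n$, then comparison with the solution for $f$ shows that the exact and the approximate solutions both satisfy \eqref{eq:key} below. Every sequence satisfying \eqref{eq:key} converges weakly to the solution for $f$, and the theorem follows. Schauder's theorem, the completion, the analysis of the solution operator and the general theory of $\Gamma$-convergence are no longer needed, and neither are four of the hypotheses, see Remark~\ref{rem:assumptions}. Our only auxiliary statement is the short Lemma~\ref{lem:bounded}. It supplies a bound which the original argument requires as well, but which is not derived there, see Remark~\ref{rem:coercivity}. Like the original, our proof gives no rate and says nothing about how to minimize \eqref{eq:intro}.

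Several ideas come from earlier work. The use of worst right-hand sides was adopted by \citet{DMZ} from \citet[Theorem~4.1 and Corollary~4.2]{CDR}. The latter treat a linear homogenization problem, where they pass to the limit in two weak formulations and conclude by uniqueness. Our proof is a variational counterpart of this. Its last step is the usual lower semi-continuity argument for penalty methods, as in \citet{MZ19}. The rescaling in Lemma~\ref{lem:bounded} is modelled on the comparison of cofinite and supercoercive functions in convex analysis, see \citet{BBC}.

Section~\ref{sec:prelim} lists the facts we use and Section~\ref{sec:setting} states the assumptions. The entire proof is in Section~\ref{sec:uniform}. Section~\ref{sec:examples} contains two examples.

\section{Notation and Preliminaries}\label{sec:prelim}

All vector spaces are real. We write $X^*$ for the dual of a Banach space $X$ and $\wto$ for weak convergence. Subsequences keep their original indices, so a term with index $n$ always goes with $A_n$ and $\lambda_n$. The supremum of an empty set of errors is zero. Numbered references to \citet{DMZ}, and our comments on that work, concern the arXiv version of November 2021.

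We use the following textbook facts \citep[Chapter~3]{Brezis}. Bounded linear maps preserve weak convergence. If $X$ is reflexive, then so is $X^*$, and every bounded sequence in either space has a weakly convergent subsequence. In particular, a bounded sequence in $X$ converges weakly to $x$ if all its weakly convergent subsequences do.

\section{Abstract Setting for the Deep Ritz Method}\label{sec:setting}

We keep the notation and the labels of \citet[Settings~5 and~9]{DMZ}.

\begin{setting}\label{setting}
Let $(X,\norm{\cdot}_X)$ be a nonzero reflexive Banach space carrying a second norm $\abs{\cdot}$. Topological notions on $X$ refer to $\norm{\cdot}_X$. Let $\gamma\colon X\to B$ be a bounded linear map into a normed space, with kernel $X_0$. Consider sets $A_n\subset X$, real numbers $\lambda_n\to\infty$, an exponent $p\in(1,\infty)$ and an energy $E\colon X\to(-\infty,\infty]$, and write
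\[
    E_n(x)\coloneqq E(x)+\lambda_n\norm{\gamma(x)}_B^p .
\]
For $f\in X^*$ put
\[
    F_n^f\coloneqq\begin{cases}E_n-f&\text{on }A_n,\\ \infty&\text{on }X\setminus A_n,\end{cases}
    \qquad\qquad
    F^f\coloneqq\begin{cases}E-f&\text{on }X_0,\\ \infty&\text{on }X\setminus X_0.\end{cases}
\]
We make five assumptions.
\begin{enumerate}[label=\textup{(A\arabic*)}]
    \item\label{A1} Each $x\in X_0$ is the norm limit of points $z_n\in A_n$ with $\lambda_n\norm{\gamma(z_n)}_B^p\to0$.
    \item\label{A2} $E$ is norm continuous and sequentially weakly lower semi-continuous.
    \item\label{A3} For all $g\in X^*$ and $r\in\mathbb R$, the set $\bigcup_n\{F_n^g\le r\}$ is bounded.
    \item\label{A4} If $v_n\wto v$ in $X$, then $\abs{v_n-v}\to0$.
    \item\label{A5} For each $f\in X^*$, the functional $F^f$ has exactly one minimizer $x^f$.
\end{enumerate}
\end{setting}

Since the constant $\infty$ has more than one minimizer, $F^f(x^f)$ is finite and $x^f\in X_0$. Note also that $E_n=E$ on $X_0$, and that by \ref{A1} and \ref{A2} every $x\in X_0$ admits a sequence
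\begin{equation}\label{eq:recovery}
    z_n\in A_n\quad\text{with}\quad z_n\to x\quad\text{and}\quad E_n(z_n)\to E(x).
\end{equation}

\begin{remark}\label{rem:assumptions}
We compare Setting~\ref{setting} with the original one.
\begin{enumerate}
    \item \citet{DMZ} require in addition that the solution map $f\mapsto x^f$ is demi-continuous, that $(X,\abs{\cdot})^*$ is reflexive, that $B$ is a reflexive Banach space, and that $E$ is bounded from below.
    \item They state the equi-coercivity \ref{A3} for a given $f\in X^*$ and let $f$ vary afterwards. We have made the quantifier explicit. If \ref{A3} were imposed for a single right-hand side only, the theorem would be false, see Section~\ref{sec:counterexample}.
\end{enumerate}
\end{remark}

\section{Abstract Uniform Convergence Result}\label{sec:uniform}

We first show that the energy cannot be dominated by the weaker norm along an unbounded sequence. Admitting points of $A_n\cup X_0$ lets us treat approximate and exact solutions together.

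\begin{lemma}[Boundedness]\label{lem:bounded}
In Setting~\ref{setting}, let $C,R>0$ and let $u_n\in A_n\cup X_0$ satisfy $E_n(u_n)\le C+R\abs{u_n}$, where $n$ runs through an infinite subset of $\mathbb N$. Then $(u_n)$ is bounded in $X$.
\end{lemma}

\begin{proof}
Otherwise we may assume $\norm{u_n}_X\to\infty$. Put $t_n\coloneqq E_n(u_n)$. Given $g\in X^*$ and $r\in\mathbb R$, every $u_n$ with $t_n-g(u_n)<r$ lies in the closure of the bounded set in \ref{A3}. This is immediate for $u_n\in A_n$ and follows from \eqref{eq:recovery} for $u_n\in X_0$. Hence there are only finitely many such $n$, that is,
\[
    t_n-g(u_n)\to\infty\qquad\text{for every }g\in X^*.
\]
Taking $g=0$ gives $t_n\to\infty$. Replacing $g$ by $\pm g/\varepsilon$ with $\varepsilon>0$ gives $\pm g(u_n)\le\varepsilon t_n$ for large $n$. Thus $u_n/t_n\wto0$, and \ref{A4} yields the contradiction
\[
    1\le C/t_n+R\,\abs{u_n/t_n}\to0.\qedhere
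\]
\end{proof}

For $R>0$, let $K_R$ be the closed ball of radius $R$ in $(X,\abs{\cdot})^*$. It consists of the linear functionals $f$ with $\abs{f(x)}\le R\abs{x}$ for all $x\in X$. By \ref{A4} we have $\abs{\cdot}\le c\norm{\cdot}_X$ for some $c$, so $K_R$ is a bounded subset of $X^*$.

\begin{theorem}[Uniform Convergence]\label{thm:main}
In Setting~\ref{setting}, let $0\le\delta_n\to0$ and
\[
    S_n(f)\coloneqq\Big\{x\in X\;\Big|\;F_n^f(x)\le\inf_X F_n^f+\delta_n\Big\}.
\]
Then for every $R>0$,
\[
    \sup\big\{\abs{x-x^f}\;\big|\;f\in K_R,\ x\in S_n(f)\big\}\to0\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
If not, there are $\varepsilon>0$ and, along a subsequence, $f_n\in K_R$ and $x_n\in S_n(f_n)$ with $\abs{x_n-x^{f_n}}\ge\varepsilon$. Passing to a further subsequence, we have $f_n\wto f$ in $X^*$. By \ref{A4},
\begin{equation}\label{eq:pairing}
    \abs{f_n(v_n)-f(v)}\le R\abs{v_n-v}+\abs{f_n(v)-f(v)}\to0\qquad\text{whenever }v_n\wto v.
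\end{equation}
Let $m\coloneqq F^f(x^f)$ and choose $z_n\to x^f$ as in \eqref{eq:recovery}. Comparing $x_n$ with $z_n$, and $x^{f_n}$ with $x^f$, we get
\[
    F_n^{f_n}(x_n)\le E_n(z_n)-f_n(z_n)+\delta_n\to m,
    \qquad
    F^{f_n}(x^{f_n})\le E(x^f)-f_n(x^f)\to m.
\]
So for large $n$, both $u_n=x_n$ and $u_n=x^{f_n}$ lie in $A_n\cup X_0$ and satisfy
\begin{equation}\label{eq:key}
    E_n(u_n)\le m+f_n(u_n)+o(1).
\end{equation}

Consider either sequence. Since $f_n(u_n)\le R\abs{u_n}$, it is bounded by Lemma~\ref{lem:bounded}. Along any subsequence with $u_n\wto u$, lower semi-continuity, \eqref{eq:pairing} and \eqref{eq:key} give
\begin{equation}\label{eq:limit}
    E(u)+\limsup_{n}\lambda_n\norm{\gamma(u_n)}_B^p\le m+f(u).
\end{equation}
As $\lambda_n\to\infty$, this forces $\gamma(u_n)\to0$. Because $\gamma(u_n)\wto\gamma(u)$, we obtain $u\in X_0$. Dropping the penalty in \eqref{eq:limit} now shows $F^f(u)\le m$, so $u=x^f$ by \ref{A5}.

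Hence both $x_n$ and $x^{f_n}$ converge weakly to $x^f$. By \ref{A4}, $\abs{x_n-x^{f_n}}\to0$, a contradiction.
\end{proof}

\begin{remark}[Varying Right-Hand Sides]\label{rem:coercivity}
The original proof needs the sequence $(F_n^{f_n})$ to be equi-coercive. In \citet[Proposition~13]{DMZ} this is attributed to \ref{A3}, in which the right-hand side does not change with $n$. The passage is immediate under the growth condition of their Lemma~8, but in general it needs an argument such as Lemma~\ref{lem:bounded}.
\end{remark}

\begin{remark}[Fixed Right-Hand Side]
The $\Gamma$-convergence of $F_n^f$ to $F^f$ \citep[Theorem~7]{DMZ} was not used, but its standard proof can be read off from the lines above, without \ref{A4} and \ref{A5}. If $u_n\wto u$ and $F_n^f(u_n)\le m$ along a subsequence, for any real number $m$, then \eqref{eq:limit} holds and gives $F^f(u)\le m$. This is the liminf inequality. Recovery sequences are given by \eqref{eq:recovery} on $X_0$ and by constant sequences elsewhere.
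\end{remark}

\section{Examples}\label{sec:examples}

The first example shows that the weaker hypotheses also shorten applications. The second explains the quantifier in \ref{A3}.

\subsection{\texorpdfstring{The $p$-Laplacian}{The p-Laplacian}}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $X=W^{1,p}(\Omega)$, let $\gamma$ be the trace map into $L^p(\partial\Omega)$, and set
\[
    E(u)=\frac1p\int_\Omega\abs{\nabla u}^p\,\mathrm dx .
\]
As the second norm we use that of $L^p(\Omega)$. Take $1\le\lambda_n\to\infty$ and any classes satisfying \ref{A1}, for instance the ReLU networks of \citet[Section~5]{DMZ}. The energy is convex and continuous, which gives \ref{A2}. Friedrichs' inequality
\[
    \norm{u}_{W^{1,p}(\Omega)}^p\le c\,\big(\norm{\nabla u}_{L^p(\Omega)}^p+\norm{\gamma(u)}_{L^p(\partial\Omega)}^p\big)
\]
shows that $E_n(u)\ge\norm{u}_X^p/(cp)$, which gives \ref{A3}. Rellich's theorem gives \ref{A4}, and \ref{A5} follows from the direct method and the strict convexity of $E$ on $W_0^{1,p}(\Omega)$. Theorem~\ref{thm:main} therefore yields convergence in $L^p(\Omega)$, uniformly over bounded sets of right-hand sides in $L^{p'}(\Omega)$. We did not need the Euler--Lagrange equation or any continuity of the inverse of the $p$-Laplacian.

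For $p>d$, the embedding of $X$ into $C(\overline\Omega)$ is compact. We may then take the maximum norm as the second norm, although its dual is not reflexive. This gives convergence in the maximum norm, uniformly over all signed Radon measures on $\overline\Omega$ of total variation at most $R$.

\subsection{Equi-Coercivity for a Single Right-Hand Side}\label{sec:counterexample}

Let $X=\mathbb R^2$ with both norms Euclidean, $B=\mathbb R$, $\gamma(s,t)=t$, $p=2$, $\lambda_n=n$ and
\[
    E(s,t)=\frac{s^2}{1+\abs{st}},\qquad A_n=X_0\cup\{(n,1)\}.
\]
Then $x^f=(f(1,0)/2,\,0)$. Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} hold, and so do the four additional hypotheses in Remark~\ref{rem:assumptions}. Moreover, \ref{A3} holds for $g=0$, since $F_n^0(s,t)\le r$ implies $t^2\le r$ and $s^2\le r(1+\sqrt r\,\abs{s})$. For $f(s,t)=3s$, however,
\[
    F_n^f(n,1)=\frac{n^2}{1+n}-2n<-n,\qquad\text{whereas}\qquad F_n^f\ge-\frac94\quad\text{on }X_0.
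\]
Thus $(n,1)$ minimizes $F_n^f$ for $n\ge3$, and its distance from $x^f=(3/2,0)$ tends to infinity.

\end{document}
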